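# Universal compressed sensing by spread spectrum with an optimal number of measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The spread spectrum technique modulates a signal of length $N$ by random phases and then samples a few of its Fourier or Hadamard coefficients. Puy, Vandergheynst, Gribonval and Wiaux proved that $O(s\log^5N)$ such measurements recover a signal that is $s$-sparse in an arbitrary orthonormal basis. We show that the correct power of the logarithm is two. Firstly, we prove that $O(s\log^2N)$ measurements give the restricted isometry property in any prescribed sparsity basis, and hence stable recovery of all $s$-sparse signals at once. At polynomial sparsity, the best bound that we can derive from earlier work is $O(s\log^3N)$. Secondly, we prove that order $s\log^2(N/s)$ measurements are necessary, already for Hadamard measurements and Haar wavelets. Finally, we show that order $s\log^2N$ can be necessary even for one fixed signal, when the probability of failure has to be polynomially small.

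## 1 Introduction

This section describes the acquisition model, explains where the known bounds lose logarithmic factors, and summarizes our results.

### 1.1 Spread spectrum basics

Let $\Phi=(\phi_{ki})$ and $\Psi=(\psi_{kj})$ be unitary $N\times N$ matrices, called the sensing basis and the sparsity basis. Let $c\in\mathbb C^N$ be a Rademacher or Steinhaus sequence, and put $D=\operatorname{diag}(c)$. Independently of $c$, draw independent uniform indices $\Omega=(l_1,\dots,l_m)$ from $[N]=\{1,\dots,N\}$. The signal $\Psi\alpha$ is observed through $\Phi_\Omega^*D\Psi\alpha$, where $\Phi_\Omega^*$ consists of the selected rows of $\Phi^*$. It is reconstructed by solving

$$
\min_{\alpha'\in\mathbb C^N}\|\alpha'\|_1\quad\text{subject to}\quad \Phi_\Omega^*D\Psi\alpha'=\Phi_\Omega^*D\Psi\alpha. \tag{1}
$$

Puy et al. [1, Theorem 3] showed that (1) returns a given $s$-sparse $\alpha$ with probability $1-O(N^{-\rho})$ if

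$$
m\ge C_\rho N\beta^2(\Phi,\Psi)\,s\log^5N,\qquad\text{where }\ \beta^2(\Phi,\Psi)=\max_{i,j}\sum_k|\phi_{ki}\psi_{kj}|^2 .
$$

The maximum of $N\beta^2(\Phi,\Psi)$ over all sparsity bases is $K^2$, where

$$
K=\sqrt N\max_{k,i}|\phi_{ki}|.
$$

Bases with $K=1$, such as the Fourier and Hadamard bases, are called *universal* in [1]. The central conclusion of that paper [1, Corollary 1] is that for these bases $C_\rho s\log^5N$ measurements suffice for every $\Psi$.

### 1.2 Universality and the cost of coherence

The proof in [1] bounds the entries of $\Phi^*D\Psi$ and then applies a theorem on bounded orthonormal systems. The first step costs a factor $\log N$. For $K=1$, the sharper theorems of [3, 4] turn this argument into the bound $s\log^2N\log^2(s\log N)$.

One does better by combining the recent theorem of Burstein, Iosevich and Krause [5] with that of Krahmer and Ward [6]. This gives $s\log^2N\log(s\log N)$, which is of order $s\log^3N$ when $s$ is a power of $N$. That route requires $\Phi_\Omega^*$ to be a restricted isometry of order about $s\log(eN/s)$. By the lower bound of [7], it cannot go further for the Hadamard basis.

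For one fixed signal, the coherence bound and the theorem of Candès and Plan [8] give $s\log^2N$. We have not found a matching lower bound in the literature, nor a uniform guarantee of this order.

### 1.3 Main contributions and organization

In Section 2 we prove that, for every $\Psi$ and every $\Phi$ with $K\le e^{\sqrt{\log N}}$, the condition

$$
m\ge C_\rho K^2s\log^2N
$$

gives the restricted isometry property with probability $1-N^{-\rho}$ (Theorem 1). For universal sensing bases, all $s$-sparse signals are therefore recovered stably from $O(s\log^2N)$ measurements (Corollary 1).

In Section 3 we prove that this order is optimal. Theorem 2 shows this for uniform recovery whenever $2\le s\le N^{1-\varepsilon}$, with $\varepsilon>0$ fixed. Theorem 3 shows that $\log^5N$ cannot be replaced by $o(\log^2N)$ even in the fixed-signal statement of [1]. Section 4 concludes.

## 2 Uniform recovery by spread spectrum

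In this section we split the energy of the measurements according to their amplitude. Small amplitudes are easy to control. At large amplitudes, we show that the measurements resemble those of the unmodulated matrix. At intermediate amplitudes, we show that the columns that matter have low coherence. We then combine the three ranges.

### 2.1 Setting and standard estimates

Fix $\rho>0$. The constants $C,C_1,\dots$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\rho$. "With high probability" means that, by adjusting these constants, the failure probability can be made smaller than any prescribed fixed negative power of $N$. The parameter $\eta>0$ is sufficiently small in terms of $\rho$, and no constant depends on it. Products, moduli and inequalities of vectors are entrywise.

Put

$$
L=\log N,\quad M=\eta^{-12},\quad \bar m=m/K^2,\quad B=\frac{\sqrt N}{K}\Phi_\Omega^*,\quad A=BD\Psi .
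$$

The entries of $B$ have modulus at most one, and $\mathbb E_\Omega\|Bv\|_2^2=\bar m\|v\|_2^2$. Until Section 2.6 we assume $m\le N^{10}$.

For real $n\ge1$, let $\mathcal K_n=\{v\in\mathbb C^N:\|v\|_2\le1,\ \|v\|_1\le\sqrt n\}$. Its support function is

$$
\|u\|_{(n)}=\max_{v\in\mathcal K_n}|\langle v,u\rangle|=\min_{u=u'+u''}\big(\|u'\|_2+\sqrt n\|u''\|_\infty\big). \tag{2}
$$

For $y\in\mathbb C^m$ we write $\sigma_j(y)^2=\sum_k|\psi_{kj}|^2|(B^*y)_k|^2$.

We use the following standard inequalities [2, 9, 10, 11].

- **Hoeffding.** $\mathbb P(|\sum_kc_kz_k|>t\|z\|_2)\le2e^{-t^2/2}$ for $z\in\mathbb C^N$.
- **Convex concentration.** If $F$ is convex and $1$-Lipschitz on $\mathbb C^N$, then $F(c)$ differs from its mean, or from its median, by more than $t$ with probability at most $Ce^{-t^2/C}$.
- **Dual Sudakov.** If the rows of $V\in\mathbb C^{m\times N}$ have Euclidean norm at most $w$, then the image under $V$ of a Euclidean ball of radius $r$ is covered by $\exp(Cr^2w^2\log(2m)/\theta^2)$ sup-norm balls of radius $\theta$.
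- **Rosenthal.** For fixed $p\ge1$ and independent centered $Z_\nu$, $\mathbb E|\sum Z_\nu|^{2p}\le C_p\big((\sum\mathbb E|Z_\nu|^2)^p+\sum\mathbb E|Z_\nu|^{2p}\big)$.
- **Talagrand–Bousquet.** Let $Z=\sup_f|\sum_i(f(l_i)-\mathbb Ef(l_i))|$, where $0\le f\le U$ and $\sum_i\mathbb Ef(l_i)\le S$. Then $Z\le2\mathbb EZ+C(\sqrt{USt}+Ut)$ with probability at least $1-e^{-t}$.

As in [1, Lemma 1], Hoeffding's inequality shows that, with high probability over $c$,

$$
\text{all entries of }(\sqrt N/K)\Phi^*D\Psi\text{ have modulus at most }a:=C\sqrt L. \tag{3}
$$

### 2.2 Approximation amplitude by amplitude

A *code* is a countable set $\mathcal N$ of vectors with lengths $\operatorname{len}(g)\ge0$ such that $\sum_{g\in\mathcal N}e^{-\operatorname{len}(g)}\le1$. A finite set is a code with constant length $\log|\mathcal N|$. Let $\Theta=\{\theta\in2^{\mathbb Z}:\theta^2\le sL\}$.

Our first lemma reduces the problem to the construction of short codes. It follows the amplitude decompositions of [3, 5, 12], and allows one Euclidean remainder common to all scales.

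**Lemma 1.** *Assume $sL\lesssim\eta^4\bar m$. Let $\mathcal F\subset\mathbb C^m$ consist of vectors with $\|f\|_2^2\le\bar m$ and $\|f\|_\infty\le\sqrt{sL}/\eta$, and let $\mathcal N_\theta$, $\theta\in\Theta$, be codes. Suppose that each $f\in\mathcal F$ admits vectors $g_\theta\in\mathcal N_\theta$ and $r\ge0$ with*

$$
\min(|f-g_\theta|,\theta/\eta)\le3\theta+r\quad(\theta\in\Theta),\qquad \|r\|_2^2\lesssim\eta^2\bar m,\qquad\sum_\theta\theta^2\operatorname{len}(g_\theta)\lesssim\eta^4\bar m. \tag{4}
$$

*Then $\mathbb E_\epsilon\sup_{f\in\mathcal F}\big|\sum_i\epsilon_i|f_i|^2\big|\lesssim\eta\bar m$, where the $\epsilon_i$ are independent random signs.*

*Proof.* Write $t=\theta/\eta$ and $\varphi_\theta(\zeta)=\min(|\zeta|,2t)^2-\min(|\zeta|,t)^2$. Then $0\le\varphi_\theta\le3t^2$, $\sum_\theta\varphi_\theta(f)=|f|^2$, and

$$
|\varphi_\theta(f)-\varphi_\theta(g_\theta)|\le4t\min(|f-g_\theta|,t)\le4t(3\eta t+r).
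$$

At a coordinate where $t>2(|f|+r)$, condition (4) gives $|g_\theta|<t$, so both terms on the left vanish. Summing over the remaining scales gives

$$
\sum_\theta\|\varphi_\theta(f)-\varphi_\theta(g_\theta)\|_1\lesssim\eta\big\||f|+r\big\|_2^2+\|r\|_2\big\||f|+r\big\|_2\lesssim\eta\bar m .
$$

In particular $\sum_\theta\|\varphi_\theta(g_\theta)\|_1\lesssim\bar m$.

For $z=\varphi_\theta(g)$ and $\lambda=\eta/(3t^2)$ we have $\mathbb Ee^{\lambda|\langle\epsilon,z\rangle|}\le2e^{\lambda^2\|z\|_2^2/2}\le2e^{\lambda\eta\|z\|_1}$. By Jensen's inequality, the variable

$$
\xi_\theta=\log\Big(1+\sum_{g\in\mathcal N_\theta}\exp\big(\lambda|\langle\epsilon,\varphi_\theta(g)\rangle|-\lambda\eta\|\varphi_\theta(g)\|_1-\operatorname{len}(g)\big)\Big)
$$

has mean at most $\log3$. For all $f\in\mathcal F$ we obtain

$$
\Big|\sum_i\epsilon_i|f_i|^2\Big|\lesssim\eta\bar m+\eta^{-3}\sum_\theta\theta^2\big(\operatorname{len}(g_\theta)+\xi_\theta\big).
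$$

The claim follows because $\sum_\theta\theta^2\lesssim sL$. ∎

The next lemma is the entropic descent of Burstein, Iosevich and Krause [5], in the form that we need.

**Lemma 2.** *Let $G\in\mathbb C^{Q\times N}$ have entries of modulus at most one, let $n,\theta_0>0$, and put $\theta_\nu=2^{-\nu}\theta_0$. There are codes $\mathcal N_\nu$, $\nu\ge0$, such that each $v$ with $\|v\|_1\le\sqrt n$ admits $g_\nu\in\mathcal N_\nu$ with*

$$
\|Gv-g_\nu\|_\infty\le\theta_\nu,\qquad\sum_\nu\theta_\nu^2\operatorname{len}(g_\nu)\lesssim nL\log\Big(2+\frac{Q\theta_0^2}{nL}\Big).
$$

*Proof.* For a distribution $q$ on the $4N$ vectors $\omega e_k$ with $\omega^4=1$, let $v_q$ be $\sqrt{2n}$ times its mean. There is a distribution $p$ with $v_p=v$. Start from the uniform $q$ and treat the scales $\nu=0,1,\dots$ in order.

While $\|G(v-v_q)\|_\infty>\theta_\nu$, one of the $4Q$ functions $\ell(x)=\operatorname{Re}(\omega(Gx)_i)$ satisfies $\mathbb E_p\ell-\mathbb E_q\ell\ge\lambda:=\theta_\nu/(2\sqrt n)$. Replace $q$ by the distribution proportional to $qe^{\lambda\ell}$. Since $|\ell|\le1$ on the support, Hoeffding's lemma shows that the relative entropy $\mathrm{KL}(p\|q)$ decreases by

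$$
\lambda\mathbb E_p\ell-\log\mathbb E_qe^{\lambda\ell}\ge\lambda^2/2 .
$$

Its initial value is at most $\log(4N)$. So the numbers $k_\nu$ of updates satisfy $\sum_\nu k_\nu\theta_\nu^2\le8n\log(4N)$.

Let $g_\nu=Gv_q$ at the end of scale $\nu$. This vector is determined by the multisets of functions used at the scales $0,\dots,\nu$. With $z=(2+Q\theta_0^2/(nL))^{-1}$, the weights $z^{|I|}(1-z)^{4Q}$ sum to one over all multisets $I$. Products of these weights define a code in which

$$
\operatorname{len}(g_\nu)\le\log(1/z)\sum_{\nu'\le\nu}k_{\nu'}+8(\nu+1)Qz .
$$

Multiply by $\theta_\nu^2$, sum over $\nu$, and use $Qz\theta_0^2\le nL$. ∎

We also use Maurey's empirical method, as in [13]. Let $\|x\|_1\le\ell$. Sampling the real and imaginary parts of $x$ in proportion to their size gives a random vector with mean $x$ and values in $\{0\}\cup\{\sqrt2\,\ell\omega e_j:\omega^4=1\}$. It uses index $j$ with probability at most $|x_j|/\ell$. The average $\tilde x$ of $k$ independent copies is a *$k$-term sparsification* of $x$. In dimension $d$, the vector $\tilde x/\ell$ lies in a fixed set of size at most $\binom{4d+k}{k}\le(4d+1)^k$. For every matrix $G$,

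$$
\mathbb E\|G(\tilde x-x)\|_2^2\le\frac{2\ell}k\sum_j|x_j|\,\|Ge_j\|_2^2. \tag{5}
$$

**Lemma 3.** *Let $\ell,w,b,\theta>0$, $\kappa\ge1$ and $q=\ell\theta^2/(\kappa wb)$. There is a set $\mathcal X\subset\mathbb C^N$, depending only on these numbers and on $N$, with $\log|\mathcal X|\lesssim L\ell^2/q$ and the following property. Suppose that $G$ has entries bounded by $w$ and squared column norms at most $2\bar m$, that $\|x\|_1\le\ell$, and that $\max_i\sum_j|G_{ij}x_j|\le b$. Then some $x'\in\mathcal X$ satisfies*

$$
\big\|(|G(x-x')|-\theta)_+\big\|_2^2\lesssim\kappa^{-99}q\bar m,\qquad\|x'\|_2\le\|x\|_2+C\sqrt q .
$$

*Proof.* If $\theta\ge\min(b,w\ell)$, take $\mathcal X=\{0\}$. Otherwise $\ell^2/q\ge1$, and we let $\mathcal X$ be the set of possible sparsifications with $k=\lceil\ell^2/q\rceil$ terms.

Put $V_i=(2\ell/k)\sum_j|x_j||G_{ij}|^2$. Then $V_i\le2\theta^2/\kappa$ and $\sum_iV_i\le4q\bar m$. Also $w\ell/k\le\theta^2/(\kappa b)\le\theta/\kappa$. For $e=G(\tilde x-x)$, Rosenthal's inequality gives

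$$
\mathbb E|e_i|^{200}\lesssim V_i^{100}+V_i(w\ell/k)^{198}\lesssim V_i(\theta^2/\kappa)^{99}.
$$

Moreover $(|e_i|-\theta)_+^2\le\theta^{-198}|e_i|^{200}$ and $\mathbb E\|\tilde x-x\|_2^2\le2q$. By Markov's inequality, one realization of $\tilde x$ satisfies both bounds. ∎

### 2.3 Sampling effect on the sensing matrix

In Sections 2.3–2.5, $s\ge1$ is real and we assume

$$
L\ge M,\qquad\bar m=MsL^2,\qquad K\le e^{\sqrt L}. \tag{6}
$$

In particular $L$ is large and $\log(m/s)\lesssim\sqrt L$. We put $s'=s\sqrt L$. By (3) and Bernstein's inequality, with high probability,

$$
\text{all columns of }A\text{ and }B\text{ have squared norm at most }2\bar m. \tag{7}
$$

We need to control $B$ at sparsities far above $s$, where it is not a restricted isometry. The logarithm in the denominator of part (a) below is what later cancels the cost of the modulation.

**Lemma 4.** *With high probability over $\Omega$, the following hold for all $y\in\mathbb C^m$, with $u=B^*y$.*

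*(a) For integers $M^2s\le n\le N$, the $n$-th largest of the numbers $|u_k|^2$ is at most $C_1L^2\|y\|_2^2/\log(n/s)$.*

*(b) $\|u\|_{(s')}\lesssim\sqrt{\bar m}\|y\|_2+\bar mL^{-6}\|y\|_\infty$.*

*(c) If $\|y\|_2\le2\sqrt{\bar m}$ and $\|y\|_\infty\le L^4$, then the set $E(y):=\{j:\sigma_j(y)>C_2\sqrt{L\bar m}\}$ has at most $\bar me^{\sqrt L}$ elements.*

*Proof.* Suppose that $G$ consists of $m$ groups of $\Lambda$ rows with entries bounded by one, and that $B$ is formed by choosing one row uniformly and independently from each group. Fix $n\ge1$, $0<\theta_0\le\sqrt n$ and $\gamma>0$. We claim that, with high probability, all $v\in\mathcal K_n$ satisfy

$$
\big\|\min(|Bv|,\theta_0)\big\|_2^2\lesssim\frac1\gamma\left(\frac{e^\gamma\|Gv\|_2^2}\Lambda+nL\log\Big(2+\frac{m\Lambda\theta_0^2}{nL}\Big)\right). \tag{8}
$$

Let $I$ be the set of chosen rows. For a fixed set $T$ of rows, $\mathbb Ee^{\gamma|I\cap T|}\le\exp(e^\gamma|T|/\Lambda)$. Take the codes of Lemma 2. By a union bound, with high probability,

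$$
\gamma|I\cap T|\le e^\gamma|T|/\Lambda+\operatorname{len}(g)+\nu+CL
$$

for all $\nu$ and all $g\in\mathcal N_\nu$, where $T=\{|g|\ge2\theta_\nu\}$. For $g=g_\nu$, this set contains $\{|Gv|\ge3\theta_\nu\}$ and is contained in $\{|Gv|\ge\theta_\nu\}$. Multiplying by $\theta_\nu^2$ and summing over $\nu$ proves (8).

First let each group consist of all $N$ rows of $(\sqrt N/K)\Phi^*$, and take $\theta_0=\sqrt n$. Then (8) gives

$$
\sup_{v\in\mathcal K_n}\|Bv\|_2^2\lesssim(e^\gamma\bar m+nL^2)/\gamma. \tag{9}
$$

For each integer $n\in[M^2s,N]$, choose $e^\gamma=n/(Ms)$. We get $\|u\|_{(n)}^2\lesssim nL^2\|y\|_2^2/\log(n/s)$. Since $\mathcal K_n$ contains all $n$-sparse unit vectors, (a) follows.

Next let $\Lambda=\lceil e^{2\sqrt L}\rceil$, and let $G$ consist of $m\Lambda$ independent random rows of $(\sqrt N/K)\Phi^*$. The resulting $B$ again has the right distribution. Fix $s\le n\le\bar me^{\sqrt L}$ and $\theta_0=\min(\Lambda,\sqrt n)$. The proof of (9) applies to $G$ as well, and with $\gamma=1$ it gives $\|Gv\|_2^2/\Lambda\lesssim\bar m+nL^2/\Lambda\lesssim\bar m$ on $\mathcal K_n$. The logarithm in (8) is now $O(\sqrt L)$.

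Entries of $Bv$ of modulus above $\theta_0$ exist only if $\theta_0=\Lambda$. By (9), their $\ell_1$ norm is at most $\|Bv\|_2^2/\Lambda\lesssim\bar mL^{-6}$. For fixed $\gamma\ge1$ we conclude that

$$
\|u\|_{(n)}\lesssim\big(e^\gamma\bar m+nL^{3/2}/\gamma\big)^{1/2}\|y\|_2+\bar mL^{-6}\|y\|_\infty .
$$

The choice $(n,\gamma)=(s',1)$ gives (b).

For (c), choose $(n,\gamma)=(\bar me^{\sqrt L},\sqrt L)$. By (2), $u=u'+u''$ with $\|u'\|_2\le C\sqrt{nL\bar m}$ and $\|u''\|_\infty\le C\sqrt{L\bar m}$. If $\psi_j$ is the $j$-th column of $\Psi$, then $\sigma_j(y)\le\|u'\psi_j\|_2+\|u''\|_\infty$ and $\sum_j\|u'\psi_j\|_2^2=\|u'\|_2^2$. Hence $|E(y)|\le n$ for $C_2=2C$. ∎

In the next two subsections we condition on a sample $\Omega$ with these properties, and use the randomness of $c$.

### 2.4 Pre-modulation effect on large amplitudes

For fixed $y$, Hoeffding's inequality gives $\mathbb E_c(|(A^*y)_j|-\lambda)_+^2\le4\sigma_j^2e^{-\lambda^2/(2\sigma_j^2)}$, where $\sigma_j=\sigma_j(y)$. By (2), for every $E\subset[N]$ and $\lambda>0$,

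$$
\mathbb E_c\|\mathbf 1_EA^*y\|_{(s)}\le\lambda\sqrt s+2\Big(\sum_{j\in E}\sigma_j^2e^{-\lambda^2/(2\sigma_j^2)}\Big)^{1/2}. \tag{10}
$$

The norm on the left is a convex, $\|B^*y\|_\infty$-Lipschitz function of $c$.

**Lemma 5.** *With high probability, every $x\in\mathcal K_s$ admits a decomposition $Ax=Bv+r+\xi$ with*

$$
\|v\|_1^2\lesssim s\log M,\qquad\|r\|_2^2\lesssim sL^2,\qquad\|\xi\|_\infty\lesssim L^{3/2}.
$$

*Proof.* If $s\le L$, take $\xi=Ax$ and use (3). Assume $s>L$. Fix a unit vector $y$ and put $u=B^*y$.

The function $t\mapsto te^{-\lambda^2/(2t)}$ is convex, and the matrix $(|\psi_{kj}|^2)$ is doubly stochastic. The sum in (10) is therefore at most $\sum_k|u_k|^2e^{-\lambda^2/(2|u_k|^2)}$. Take

$$
\lambda^2=4C_1L^2+4\|u\|_\infty^2\log M,
$$

and order the $|u_k|$ decreasingly. A term of rank $n<M^2s$ is at most $M^{-2}\|u\|_\infty^2$. By Lemma 4(a), a term of rank $n\ge M^2s$ is at most $C_1L^2(s/n)^2$. So the sum is $O(s\|u\|_\infty^2+sL^2)$. By convex concentration and homogeneity,

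$$
\|A^*y\|_{(s)}\lesssim\sqrt{s\log M}\,\|B^*y\|_\infty+\sqrt s\,L\|y\|_2 \tag{11}
$$

holds with high probability for all multiples of any $e^{O(s)}$ prescribed vectors.

We prescribe the normalized $k$-term sparsifications in $\mathbb C^m$, with $k=\lceil s/L\rceil$. For arbitrary $y$, take $\ell=\|y\|_1$. Then $\mathbb E\|\tilde y-y\|_2\le\ell\sqrt{2/k}$ by (5). Also $\mathbb E\|B^*(\tilde y-y)\|_\infty\lesssim\ell\sqrt{L/k}$, by Hoeffding's inequality for bounded variables. Averaging (11) over $\tilde y$ gives, for all $y$,

$$
\|A^*y\|_{(s)}\lesssim\sqrt{s\log M}\,\|B^*y\|_\infty+\sqrt s\,L\|y\|_2+L^{3/2}\|y\|_1 .
$$

The left side is the support function of $A\mathcal K_s$. The right side is, up to a constant, that of the compact convex set of sums $Bv+r+\xi$ in the statement. The inclusion follows. ∎

### 2.5 Pre-modulation effect on intermediate amplitudes

Lemma 5 will handle the scales $\theta>L^2$. In this subsection $\theta$ ranges over

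$$
\Theta_1=\{\theta\in\Theta:\eta^{-6}L\le\theta^2\le L^4\},\qquad\text{and}\qquad\tau=\theta^2/L\in[\eta^{-6},\min(s,L^3)].
$$

We first show that, apart from a term involving only $B$ and a small error, a test vector $y$ can correlate strongly only with columns for which $\sigma_j(y)$ is large.

**Lemma 6.** *With high probability, for all $x\in\mathcal K_s$ and $y\in\mathbb C^m$,*

$$
|\langle Ax,y\rangle|\le C_3\Big(\sqrt L\,\|x\|_1\max_{j\in\operatorname{supp}x}\sigma_j(y)+\|B^*y\|_{(s')}+\sqrt L\,\|y\|_1\Big).
$$

*Proof.* Let $\sigma$ denote the maximum in the statement. Sparsify $x$ and $y$ independently, with $k=\lceil s/\sqrt L\rceil$ and $k'=\lceil s\rceil$ terms, taking for $\ell$ their respective $\ell_1$ norms. Since $\log(m/s)\lesssim\sqrt L$, there are $e^{O(kL)}$ possible normalized pairs $(\tilde x,\tilde y)$.

Put $w=\Psi x$ and $u=\overline{B^*y}$, so that $\langle Ax,y\rangle=\sum_nc_nu_nw_n$. Define $\tilde w$ and $\tilde u$ in the same way from $\tilde x$ and $\tilde y$. Consider the norm

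$$
\|z\|_*=\min_{z=z'+z''}\big(\|z'\|_1+\sqrt{kL}\,\|z''\|_2\big).
$$

By Hoeffding's inequality and a union bound, with high probability $|\langle A\tilde x,\tilde y\rangle|\lesssim\|\tilde u\tilde w\|_*$ for all possible pairs. Averaging over the sparsifications gives

$$
|\langle Ax,y\rangle|\lesssim\|uw\|_*+\sqrt{kL}\,\mathbb E\big(\|u(\tilde w-w)\|_2+\|(\tilde u-u)\tilde w\|_2\big).
$$

By (5) and independence,

$$
\mathbb E\|u(\tilde w-w)\|_2^2\le\frac{2\|x\|_1^2\sigma^2}k,\qquad\mathbb E\|(\tilde u-u)\tilde w\|_2^2\le\frac{2\|y\|_1^2}{k'}\Big(1+\frac{2s}k\Big)\lesssim\frac{\|y\|_1^2}k .
$$

It remains to bound $\|uw\|_*$. If $s\ge\sqrt L$, then $kL\le2s'$, and (2) together with $\|w\|_2\le1$ gives $\|uw\|_*\lesssim\|u\|_{(s')}$. Otherwise $k=1$ and $\|uw\|_*\le\sqrt L\|uw\|_2\le\sqrt L\|x\|_1\sigma$. ∎

We do not yet know that $A$ is bounded on $\mathcal K_s$, so we normalize:

$$
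R=\max\Big(1,\ \bar m^{-1/2}\max_{x\in\mathcal K_s}\|Ax\|_2\Big),\qquad X=\mathcal K_s/R. \tag{12}
$$

Define the compact convex sets

$$
\mathcal B_\theta=C_3(\log\tau)\,B\mathcal K_{s'},\qquad\mathcal A_\theta=\Big\{Ax:x\in X,\ \max_i\sum_j|A_{ij}x_j|\le b_\theta\Big\},
$$

where $b_\theta=C_4\tau^{-1/12}\sqrt{\bar m/L}$. The constant $C_4$ is chosen in Lemma 8 and plays no role in Lemma 7. By Lemma 4(b),

$$
|\langle h,y\rangle|\lesssim(\log\tau)\big(\sqrt{\bar m}\|y\|_2+\bar mL^{-6}\|y\|_\infty\big)\qquad\text{for all }h\in2AX+\mathcal B_\theta,\ y\in\mathbb C^m. \tag{13}
$$

On the events (3) and (7), we apply Lemma 3, with $\theta/16$ in place of $\theta$, to the following three sets.

| Set | $G$, $w$ | $\ell$ | $b$ | $\kappa$ | order of $q$ | bound on $\log\lvert\mathcal X\rvert$, up to a constant |
|---|---|---|---|---|---|---|
| $2AX$ | $A$, $a$ | $2\sqrt s$ | $a\ell$ | $\tau^{1/2}$ | $\tau^{1/2}$ | $sL\tau^{-1/2}$ |
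| $\mathcal A_\theta$ | $A$, $a$ | $\sqrt s$ | $b_\theta$ | $\tau^{1/24}$ | $M^{-1/2}\tau^{25/24}$ | $M^{1/2}sL\tau^{-25/24}$ |
| $\mathcal B_\theta$ | $B$, $1$ | $C_3\sqrt{s'}\log\tau$ | $\ell$ | $L^{1/4}$ | $L^{3/4}\tau$ | $sL^{3/4}\tau^{-1}\log^2\tau$ |

In each case the squared error $\kappa^{-99}q\bar m$ is $O(\bar m/\tau^2)$.

The test vectors that we need depend on $c$. The next lemma approximates them from a short list that does not. Let $Y=\{y\in\mathbb C^m:\|y\|_2\le\sqrt{\bar m},\ \|y\|_\infty\le L^3\}$.

**Lemma 7.** *There are finite sets $\mathcal Y_\theta\subset Y$, depending on $\Omega$ but not on $c$, with*

$$
\log|\mathcal Y_\theta|\lesssim\frac{\bar m}{L\sqrt\tau},\qquad\max_{y'\in\mathcal Y_\theta}\|y'\|_1\lesssim\frac{\bar m\log\tau}\theta,
$$

*such that the following holds with high probability. If $y\in Y$ and $|y|\le(|h|-\theta)_+$ for some $h\in2AX+\mathcal B_\theta$, then $\|y-y'\|_2\lesssim\sqrt{\bar m}/\tau$ for some $y'\in\mathcal Y_\theta$.*

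*Proof.* Take the deterministic set $\mathcal X$ from the first line of the table. By Lemma 3, we may keep only its elements of norm $O(\tau^{1/4})$. For such an $x'$, write $Ax'=Vc$ with $V=B\operatorname{diag}(\Psi x')$. The matrix $V$ does not depend on $c$, and its rows have norm $O(\tau^{1/4})$.

Since $\theta^2=L\tau$ and $\tau$ is large, Hoeffding's inequality shows that $c$ belongs to the convex set $\{c':\|Vc'\|_\infty\le\theta/16\}$ with probability at least $1/2$. Note that $sL/\sqrt\tau\ge L$. By convex concentration, with high probability the squared distance from $c$ to this set is $O(sL/\sqrt\tau)$, simultaneously for all $x'$ and $\theta$. By the dual Sudakov inequality, the image under $V$ of the centered ball of this squared radius is covered by $e^{O(sL/\tau)}$ sup-norm balls of radius $\theta/16$. So $Ax'$ is within $\theta/8$, in sup norm, of one of their centers.

Add to these centers the approximations of $\mathcal B_\theta$ from the third line of the table. We obtain a list of $e^{O(sL/\sqrt\tau)}$ vectors that does not depend on $c$. For each $h\in2AX+\mathcal B_\theta$, it contains an $h'$ with

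$$
\big\|(|h-h'|-\theta/4)_+\big\|_2\lesssim\sqrt{\bar m}/\tau. \tag{14}
$$

Let $T=\{|h'|\ge\theta/2\}$ and $T'=\{|h|\ge\theta/8\}$. Testing (13) against the phases of $h$ on $T'$, and using $\theta\le L^2$, gives $|T'|\lesssim\bar m\theta^{-2}\log^2\tau$. On $T\setminus T'$ the vector in (14) is at least $\theta/8$. Hence

$$
|T|\le C\bar m\theta^{-2}\log^2\tau. \tag{15}
$$

Outside $T$ we have $|y|\le(|h-h'|-\theta/2)_+$, so $\|y\mathbf 1_{T^c}\|_2\lesssim\sqrt{\bar m}/\tau$.

For each listed $h'$ whose set $T$ satisfies (15), take a Euclidean $(\sqrt{\bar m}/\tau)$-net of $\{y\in Y:\operatorname{supp}y\subset T\}$ with at most $(3\tau)^{2|T|}$ points. Let $\mathcal Y_\theta$ be the union of these nets. Then $\log|\mathcal Y_\theta|\lesssim sL/\sqrt\tau+\bar m\log^3\tau/(L\tau)$, and $\|y'\|_1\le\sqrt{|T|\bar m}$. Both stated bounds follow. ∎

We now treat all intermediate scales together. Treating them separately would produce one remainder per scale, and so an unbounded loss.

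**Lemma 8.** *With high probability, every $f\in AX$ admits vectors $g_\theta\in\mathcal A_\theta+\mathcal B_\theta$, $\theta\in\Theta_1$, such that*

$$
z:=\min\Big(L^3,\ \max_{\theta\in\Theta_1}(|f-g_\theta|-\theta)_+\Big)\qquad\text{satisfies}\qquad\|z\|_2^2\lesssim\eta^2\bar m .
$$

*Proof. Step 1: the relevant columns have low coherence.* For a family of vectors $y'_\theta\in\mathcal Y_\theta$, put

$$
y'_{\ge\theta}=\sum_{\theta'\ge\theta}y'_{\theta'},\qquad E_\theta=\bigcup_{\theta'\ge\theta}E(y'_{\ge\theta'}),
$$

with $E(\cdot)$ as in Lemma 4(c). The set $E_\theta$ involves only scales $\theta'\ge\theta$. It therefore has $\exp(O(\bar m/(L\sqrt\tau)))$ possible values, and these do not depend on $c$.

Consider the values with $|E_\theta|\le se^{2\sqrt L}$. Apply (10) with $y=e_i$ and $\lambda^2=4\sqrt L$, noting that $\sigma_j(e_i)\le\|B^*e_i\|_\infty\le1$. Since $\bar m/(L\sqrt\tau)\ge L$, convex concentration and a union bound give, with high probability,

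$$
\max_i\|\mathbf 1_{E_\theta}A^*e_i\|_{(s)}^2\lesssim s\sqrt L+\frac{\bar m}{L\sqrt\tau}\lesssim\frac{\bar m}L\tau^{-1/6}
$$

for all these sets. The last step uses $\tau\le L^3$. For a suitable $C_4$, it follows that

$$
A(x\mathbf 1_{E_\theta})\in\mathcal A_\theta\qquad\text{whenever }x\in X\text{ and }|E_\theta|\le se^{2\sqrt L}. \tag{16}
$$

The rest of the proof is deterministic.

*Step 2: a saddle point.* Fix $f=Ax$ with $x\in X$. For $g_\theta\in\mathcal A_\theta+\mathcal B_\theta$, and for $y_\theta\in\mathbb C^m$ with $\sum_\theta|y_\theta|\le L^3$, define

$$
\Pi(g,y)=\sum_\theta\big(\operatorname{Re}\langle f-g_\theta,y_\theta\rangle-\theta\|y_\theta\|_1\big)-\frac12\Big\|\sum_\theta|y_\theta|\Big\|_2^2 .
$$

This function is continuous, affine in $g$ and concave in $y$, and both variables range over compact convex sets. By the minimax theorem it has a saddle point $(g,y)$. Define $z$ from this $g$.

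The maximization in $y$ separates over coordinates. Fix a coordinate, and put $d=\max_\theta(|f-g_\theta|-\theta)_+$ and $\zeta=\sum_\theta|y_\theta|$ there. The maximal value is that of $d\zeta-\zeta^2/2$ on $[0,L^3]$. It is attained only if $\zeta=\min(d,L^3)$ and $y_\theta$ vanishes at every scale with $|f-g_\theta|-\theta<d$. Consequently

$$
\sum_\theta|y_\theta|=z,\qquad|y_\theta|\le(|f-g_\theta|-\theta)_+,\qquad\tfrac12\|z\|_2^2\le\Pi(g,y)\le\Pi(g',y) \tag{17}
$$

for every admissible $g'$.

Taking $g'=0$ gives $\|z\|_2\le\|f\|_2\le\sqrt{\bar m}$, so each $y_\theta$ lies in $Y$. Since $f-g_\theta\in2AX+\mathcal B_\theta$, Lemma 7 provides $y'_\theta\in\mathcal Y_\theta$ with $\|y_\theta-y'_\theta\|_2\lesssim\sqrt{\bar m}/\tau$. As $\sum_\theta\tau^{-1}\lesssim\eta^6$ and $|\Theta_1|\le L$, we have $\|y'_{\ge\theta}\|_2\le2\sqrt{\bar m}$ and $\|y'_{\ge\theta}\|_\infty\le L^4$. Lemma 4(c) then gives $|E_\theta|\le L\bar me^{\sqrt L}\le se^{2\sqrt L}$, so (16) applies.

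*Step 3: a competitor.* The sets $E_\theta$ decrease as $\theta$ grows. Put $x^\theta=x\mathbf 1_{E_{\theta/2}\setminus E_\theta}$, where $E_{\theta/2}=[N]$ for the smallest $\theta$. Choose $v^\theta\in C_3\mathcal K_{s'}$ with $\langle Bv^\theta,y'_{\ge\theta}\rangle=C_3\|B^*y'_{\ge\theta}\|_{(s')}$, and set

$$
g'_\theta=A(x\mathbf 1_{E_\theta})+\sum_{\theta'\le\theta}Bv^{\theta'} .
$$

The last sum has at most $\log\tau$ terms, so $g'$ is admissible. Moreover $f-g'_\theta=\sum_{\theta'\le\theta}(Ax^{\theta'}-Bv^{\theta'})$.

The support of $x^\theta$ avoids $E(y'_{\ge\theta})$. We exchange the sums and apply Lemma 6, whose middle term is cancelled by $v^\theta$:

$$
\begin{aligned}
\sum_\theta\operatorname{Re}\langle f-g'_\theta,y'_\theta\rangle&=\sum_\theta\operatorname{Re}\langle Ax^\theta-Bv^\theta,y'_{\ge\theta}\rangle\\
&\lesssim\sum_\theta\big(L\sqrt{\bar m}\,\|x^\theta\|_1+\sqrt L\,\|y'_{\ge\theta}\|_1\big)\\
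&\lesssim L\sqrt{s\bar m}+\bar m\sum_\theta\frac{\log\tau}{\sqrt\tau}\ \lesssim\ \eta^2\bar m .
\end{aligned}
$$

By (13), replacing $y'_\theta$ by $y_\theta$ on the left changes the sum by at most $C\bar m\sum_\theta(\tau^{-1}+L^{-3})\log\tau\lesssim\eta^2\bar m$. Hence $\Pi(g',y)\lesssim\eta^2\bar m$, and (17) finishes the proof. ∎

### 2.6 Sparse recovery from $s\log^2N$ measurements

The three ranges of amplitudes can now be put together.

**Theorem 1.** *For every $\rho>0$ there is a constant $C_\rho$ with the following property. Let $N\ge2$, $s\ge1$ and $0<\delta<1$. Let $\Phi$ and $\Psi$ be unitary with $K\le e^{\sqrt{\log N}}$, and let $c$ and $\Omega$ be as in Section 1.1. If*

$$
m\ge C_\rho\,\delta^{-16}K^2s\log^2N,
$$

*then, with probability at least $1-N^{-\rho}$,*

$$
(1-\delta)\|x\|_2^2\le\frac Nm\|\Phi_\Omega^*D\Psi x\|_2^2\le(1+\delta)\|x\|_2^2
$$

*for all $x\in\mathbb C^N$ with $\|x\|_1\le\sqrt s\|x\|_2$, and in particular for all $s$-sparse $x$.*

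*Proof.* Let $\Delta=\sup_{x\in\mathcal K_s}\big|\|Ax\|_2^2/\bar m-\|x\|_2^2\big|$. It suffices to show that $\bar m\ge\eta^{-16}sL^2$ implies $\Delta\lesssim\eta$ with high probability, and then to take $\eta=\delta/C$.

If $m>N^{10}$, Hoeffding's inequality for the entries of $B^*B$ and the bound $K^2\le N$ give $\Delta\le\|B^*B/\bar m-I\|\lesssim N^2\sqrt{L/m}\le m^{-1/4}\lesssim\eta$. So assume $m\le N^{10}$.

We verify (4) for $\mathcal F=AX$, with $X$ as in (12). The other hypotheses of Lemma 1 follow from (3), (12) and the bound on $\bar m$.

*Case $L<M$.* Here $sL^3\le\eta^4\bar m$. Lemma 2 with $G=A/a$, $n=a^2s$ and $\theta_0=\max\Theta$ gives (4) with $r=0$. This holds for every $\Omega$ as soon as (3) holds.

*Case $L\ge M$.* Increase $s$ until $\bar m=MsL^2$. This can only increase $\Delta$, and (6) now holds. We work on the events (3) and (7) and those of Lemmas 4–8. Let $f=Ax$ with $x\in X$.

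1. *Scales $\theta^2<\eta^{-6}L$.* By (5) and (7), some sparsification with $\lceil s/\eta^2\rceil$ terms and $\ell=\sqrt s$ satisfies $\|f-A\tilde x\|_2^2\le4\eta^2\bar m$. Use $A\tilde x$ at all these scales, with remainder $r_1=|f-A\tilde x|$. The contribution to $\sum\theta^2\operatorname{len}$ is $O(\eta^{-8}sL^2)=O(\eta^4\bar m)$.

2. *Scales in $\Theta_1$.* Take $g_\theta$ and $z$ from Lemma 8. The last two lines of the table give finite codes containing vectors $\hat g_\theta$ with $\|(|g_\theta-\hat g_\theta|-\theta)_+\|_2\lesssim\sqrt{\bar m}/\tau$. Use $\hat g_\theta$, with remainder
$$r_2=z+\sum_{\theta\in\Theta_1}(|g_\theta-\hat g_\theta|-\theta)_+ ,$$
so that $\|r_2\|_2\lesssim\eta\sqrt{\bar m}$. Where $z<L^3$ we have $|f-\hat g_\theta|\le2\theta+r_2$. Where $z=L^3$ we have $r_2\ge\theta/\eta$. The contribution to $\sum\theta^2\operatorname{len}$ is at most
$$C\sum_{\theta\in\Theta_1}\big(\eta^6\bar m\tau^{-1/24}+sL^{7/4}\log^2\tau\big)\lesssim\eta^6\bar m+sL^{7/4}\log^3L\lesssim\eta^4\bar m .$$

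3. *Scales $\theta>L^2$.* Write $f=Bv+r+\xi$ as in Lemma 5, so that $\|\xi\|_\infty\le\theta$. Approximate $Bv$ by Lemma 2, with $G=B$, $n\asymp s\log M$ and $\theta_0=\max\Theta$. The remainder $r_3=|r|$ has squared norm $O(\eta^{12}\bar m)$. The contribution to $\sum\theta^2\operatorname{len}$ is $O(sL^2\log M)\lesssim\eta^4\bar m$.

Thus (4) holds with remainder $r_1+r_2+r_3$.

In both cases, Lemma 1 gives

$$
\mathbb E_\epsilon\sup_{x\in\mathcal K_s}\Big|\sum_i\epsilon_i|(Ax)_i|^2\Big|\lesssim\eta R^2\bar m\le\eta(1+\Delta)\bar m
$$

on an event $\mathcal E$ of high probability. Outside $\mathcal E$, the left side is at most $N\bar m$.

With high probability, $c$ satisfies both (3) and $N\,\mathbb P(\mathcal E^c\mid c)\le\eta$. In the first case this conditional probability is zero under (3). In the second case we use Markov's inequality and $\eta\ge1/N$. For such $c$, symmetrization gives

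$$
\mathbb E_\Omega\Delta\lesssim\eta(1+\mathbb E_\Omega\Delta),
$$

and hence $\mathbb E_\Omega\Delta\lesssim\eta$. Finally, the Talagrand–Bousquet inequality with $U=a^2s$, $S=\bar m$ and $t=CL$ gives, with high probability,

$$
\Delta\lesssim\eta+\sqrt{sL^2/\bar m}+sL^2/\bar m\lesssim\eta.\qquad∎
$$

A restricted isometry constant below $4/\sqrt{41}$ at order $2s$ implies stable and robust $\ell_1$ recovery [2, Theorem 6.12]. Theorem 1 with $\delta=1/2$ therefore has the following consequence.

**Corollary 1** (Uniform universality). *Let $\Phi$ be a universal sensing basis, let $\Psi$ be unitary, and let $m\ge C_\rho s\log^2N$ for an integer $s\ge1$. With probability at least $1-N^{-\rho}$, every $s$-sparse $\alpha$ is the unique solution of (1).*

*On the same event, let $\alpha\in\mathbb C^N$ be arbitrary and $\|y-\Phi_\Omega^*D\Psi\alpha\|_2\le\varepsilon$. Every minimizer $\alpha^\star$ of $\|\alpha'\|_1$ subject to $\|y-\Phi_\Omega^*D\Psi\alpha'\|_2\le\varepsilon$ satisfies*

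$$
\|\alpha-\alpha^\star\|_2\le\frac C{\sqrt s}\min_{\alpha'\ s\text{-sparse}}\|\alpha-\alpha'\|_1+C\sqrt{\frac Nm}\,\varepsilon .
$$

### 2.7 Related work

The closest results are the combination of [5] and [6] for uniform recovery, and [8] for a fixed signal. They were discussed in Section 1.2.

Random convolution [14] and structurally random matrices [15] are closely related acquisition schemes. Romberg [14] recovers a fixed signal *with random signs* from $O(s\log N+\log^3N)$ samples. Theorem 3 below shows that, in our model, no bound of this form holds for arbitrary signs with polynomially small failure probability. Li, Gan and Ling [16] point out the extra logarithm caused by a random modulation, and avoid it for particular sparsity bases. Embeddings of general sets are studied in [17]. The constructions of [18, 19] use several rounds of modulation, whereas our results concern a single round.

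Besides the sources credited above, three ideas in the proof have clear antecedents. The gain from sparse selection in (8) is of the kind used in Bourgain's solution of the $\Lambda(p)$ problem [20]. The norm $\|\cdot\|_*$ in Lemma 6 is the one used by Montgomery-Smith [21] for Rademacher sums. The nested sets in Lemma 8 imitate the adaptive truncation familiar from bracketing arguments for empirical processes.

## 3 Optimality for Fourier and Hadamard measurements

In this section we show that the second logarithm cannot be removed. The reason is that a random sign sequence matches a prescribed pattern on many blocks of length proportional to $\log N$, and on these blocks the spectrum is not spread. Related subgroup examples appear in [7, 22].

### 3.1 Settings

Let $N=2^d$, let $c$ be a Rademacher sequence, and let $\Phi$ be the Fourier basis of $\mathbb Z_N$ or of $\mathbb F_2^d$. The latter is the Hadamard basis. Let $W$ be a subgroup of order $b\ge2$. Suppose that, for each coset $q$ of $W$, the basis $\Psi$ contains a vector $\pi_q$ supported on $q$ with entries $\pm b^{-1/2}$.

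For $\mathbb F_2^d$, the Haar wavelet basis has this property for each $b=2,4,\dots,N$, the cosets being the dyadic intervals. For $\mathbb Z_N$, the same is true of the Haar basis with its coordinates in bit-reversed order.

Call $q$ *aligned* if $D\pi_q$ is constant on $q$. Cosets are aligned independently, each with probability $2^{1-b}$. If $q$ is aligned, then $\Phi^*D\pi_q$ vanishes outside the annihilator $W^\perp$, which has $N/b$ elements. The number $m'$ of samples in $W^\perp$ is binomial with mean $m/b$.

### 3.2 Recovery of all sparse signals

**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. Let $\Phi$ be the Hadamard basis and $\Psi$ the Haar basis, or let $\Phi$ be the discrete Fourier basis and $\Psi$ the bit-reversed Haar basis. If $2\le s\le\gamma N$ and*

$$
m\le\gamma s\log^2(N/s),
$$

*then (1) recovers all $s$-sparse vectors with probability at most $2(s/N)^{\gamma s}$.*

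*Proof.* Choose a power of two $b$ with $\frac14\log_2(N/s)<b\le\frac12\log_2(N/s)$. The number $N'$ of aligned cosets has mean at least $2\sqrt{Ns}/b$. By Chernoff's inequality, $N'\ge\sqrt{Ns}/b$ except with probability $\exp(-\sqrt{Ns}/(4b))\le(s/N)^{\gamma s}$.

If $\ell_1$ minimization with a real $n\times N'$ matrix recovers all $2k$-sparse vectors, then $n\ge k\log(N'/(4k))/\log9$ [2, Theorem 10.11]. Apply this with $k=\lfloor s/2\rfloor$ to the aligned columns. After real and imaginary parts are separated, they have at most $2m'$ nonzero rows. Recovery therefore forces $m'\ge\gamma_1s\log(N/s)$, for an absolute constant $\gamma_1>0$.

On the other hand, $\mathbb Em'\le4\gamma s\log(N/s)$. For small $\gamma$, the bound $\mathbb P(m'\ge t)\le(e\,\mathbb Em'/t)^t$ shows that $m'$ is this large with probability at most $(s/N)^{\gamma s}$. ∎

### 3.3 Recovery of one sparse signal

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. Let $0<\rho\le1/10$, let $N=2^d$ be sufficiently large in terms of $\rho$, let $4\le s\le N^{1/3}$, and let $\Phi$ be the Hadamard basis. There are an orthonormal basis $\Psi$ and an $s$-sparse vector $\alpha$ such that, whenever*

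$$
m\le\gamma\rho\,s\log^2N,
$$

*$\alpha$ fails to be a minimizer of (1) with probability at least $N^{-\rho}$.*

*Proof.* Choose a power of two $b\in(\rho d/2,\rho d]$, and let $\pi_q=b^{-1/2}\mathbf 1_q$. Take an $s$-dimensional real subspace that contains $\pi_W$ and is orthogonal to all the other $\pi_q$. Choose an orthonormal basis $\psi_1,\dots,\psi_s$ of it with $\sum_{j\le s}\psi_j=\sqrt s\,\pi_W$. Add the other $\pi_q$ and complete to a basis $\Psi$. Let $\alpha=e_1+\dots+e_s$, so that $\|\alpha\|_1=s$.

The coset $W$ is aligned with probability $2^{1-b}\ge2N^{-\rho}$. We condition on this event and show that recovery fails with probability at least $1/2$.

With probability $1-o(1)$ there are $N'\ge N^{4/5}$ other aligned cosets. For small $\gamma$, Markov's inequality gives $m'\le sL/100$ with probability at least $9/10$. Condition on these events, on $c$, and on which samples fall in $W^\perp$. If $m'=0$, the measurements vanish and recovery fails. So assume $m'\ge1$.

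Multiply the measurements by $\sqrt{N/b}$. Those of $\alpha$ are then $\pm\sqrt s\,\mathbf 1$ on the $m'$ rows in $W^\perp$. The column of another aligned coset $q$ is $\pm\chi_q$ on these rows, where $\chi_q\in\{\pm1\}^{m'}$ lists the values at $q$ of $m'$ independent uniform characters of $\mathbb F_2^d/W$. All these vectors vanish on the other rows. The $\chi_q$ are uniform and pairwise independent. It suffices to find coefficients $z$ with

$$
\sum_qz_q\chi_q=\sqrt s\,\mathbf 1,\qquad\|z\|_1<s .
$$

Consider the Riesz products $\omega_q=\prod_{i\le m'}(1+2\chi_{q,i}/\sqrt s)\ge0$. They satisfy

$$
\mathbb E\omega_q=1,\qquad\mathbb E\omega_q\chi_q=\frac2{\sqrt s}\mathbf 1,\qquad\mathbb E\omega_q^2=(1+4/s)^{m'}\le N^{1/25}.
$$

Put $z^0_q=s\omega_q/(2N')$ and $e=\sqrt s\,\mathbf 1-\sum_qz_q^0\chi_q$. Let $H$ be the matrix with columns $\chi_q$. Then $\mathbb E\|z^0\|_1=s/2$, and pairwise independence gives

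$$
\operatorname{Var}\|z^0\|_1\le\frac{s^2N^{1/25}}{N'},\qquad\mathbb E\|e\|_2^2\le\frac{s^2m'N^{1/25}}{N'},\qquad\mathbb E\Big\|\frac{HH^*}{N'}-I\Big\|_F^2\le\frac{m'^2}{N'} .
$$

Since $m'\le N^{1/3}L$, with probability $1-o(1)$ we have $\|z^0\|_1\le2s/3$, $\|e\|_2\le s/5$ and $HH^*\succeq(N'/2)I$. The vector $z^1=H^*(HH^*)^{-1}e$ then satisfies $Hz^1=e$ and

$$
\|z^1\|_1\le\sqrt{N'}\|z^1\|_2\le\sqrt2\|e\|_2<s/3 .
$$

So $z=z^0+z^1$ has the required properties. ∎

## 4 Conclusion

With any universal sensing basis, one random pre-modulation and $O(s\log^2N)$ measurements recover all signals that are $s$-sparse in a prescribed orthonormal basis, stably and robustly. As a guarantee valid for every sparsity basis, this order is optimal for Fourier and Hadamard measurements when $2\le s\le N^{1-\varepsilon}$. The exponent two is also optimal in the fixed-signal formulation of [1].

The dependence on $\delta$ in Theorem 1 has not been optimized, and the lower bounds are proved for Rademacher modulations only. Theorem 1 is stated in terms of $K^2=\max_\Psi N\beta^2(\Phi,\Psi)$. Whether it holds for an arbitrary pair of bases with $N\beta^2(\Phi,\Psi)$ in place of $K^2$ is left open.
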